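# Steepest descent for convex functions on Riemannian manifolds: three dimensions suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the curvature-free theory of the equation

$$\dot x(t)+\operatorname{grad}\phi(x(t))=0,$$

with $\phi$ convex on a complete manifold, can be sharpened by using the dimension. If $\phi$ is smooth and its set of minimizers is nonempty and compact, we show that its flow on a sublevel set is a Gromov–Hausdorff limit, uniformly in time, of flows of the same kind in dimension three. Starting from any dimension at least three, strict bounds $0\le\mu<\operatorname{Hess}\phi<L$ can be kept in dimension four. Neither target dimension can be lowered. An explicit example concerns the ratio of the length of a trajectory to its initial distance from the minimizer. As the condition number $\kappa$ tends to infinity, the worst ratio is $\sqrt{\frac12\log\kappa}+o(1)$, both among all complete manifolds and among Hadamard surfaces.

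**Keywords:** Riemannian manifold, gradient flow, convexity, Gromov–Hausdorff approximation, length of trajectories

**AMS Subject Classification:** 34C40, 37N40, 53C23, 90C25

## 1 Introduction

Manifolds are connected and without boundary, and all metrics and objective functions are $C^\infty$. We write $\rho$ for the Riemannian distance and $\ell$ for the length. A *trajectory* is a solution of

$$\dot x(t)+\operatorname{grad}\phi(x(t))=0,\tag{1}$$

and $\Phi_t$ denotes the flow. We call $(M,\phi)$ a *system* if

$$(\mathbf H_1)\quad\begin{cases}M\text{ is a complete Riemannian manifold},\\ \phi\text{ is convex along geodesics},\\ \operatorname{argmin}\phi\text{ is nonempty and compact}.\end{cases}$$

Given $0\le\mu<L\le+\infty$, we sometimes add

$$(\mathbf H_2)\quad\text{all eigenvalues of }\operatorname{Hess}\phi\text{ lie in the open interval }(\mu,L).$$

Munier [11] proved that the distance from a trajectory to each minimizer is nonincreasing, and that the trajectory converges to a minimizer. He assumes nothing about curvature, and uses finite dimension in the convergence argument only to extract a cluster point.

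In Euclidean space the dimension gives much more. By Manselli and Pucci [10], a trajectory in $\mathbb R^n$ has length at most $C_n$ times its initial distance to the minimizers. In Hilbert space it may fail to converge strongly [1], and the possible decay rates are different too [14]. One may therefore hope to improve Munier's results by estimates that depend on the dimension and remain free of curvature. The following notion shows where this hope ends.

**Definition 1** *Let $(M,\phi)$ be a system and $K=\{\phi\le c\}$, with $c>\min\phi$. A system $(N,\psi)$ is an* $\varepsilon$-copy *of $(M,\phi)$ on $K$ if there are a sublevel set $K'$ of $\psi$ and a map $\pi:K'\to K$ such that*

*(i) $\pi$ changes distances by at most $\varepsilon$, and $\pi(K')$ is $\varepsilon$-dense in $K$;*

*and, whenever $y(\cdot)$ is a trajectory in $K'$ and $x(\cdot)$ is the trajectory starting at $\pi(y(0))$,*

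*(ii) $\rho(\pi(y(t)),x(t))\le\varepsilon$ for all $t\ge0$;*

*(iii) $|\psi(y(t))-\phi(x(t))|\le\varepsilon$ and $\big||\dot y(t)|-|\dot x(t)|\big|\le\varepsilon$ for all $t\ge\varepsilon$.*

We prove that every system has $\varepsilon$-copies of dimension three (Theorem 1). If it satisfies $(\mathbf H_2)$ and has dimension at least three, it has $\varepsilon$-copies on $\mathbb R^4$ with the same $\mu$ and $L$ (Theorem 2). Consequently, a continuous inequality between finitely many distances, values and speeds that holds for all three-dimensional systems holds for all systems (Corollary 1). The numbers three and four are optimal (Theorem 3). For the length of a single trajectory under Hessian bounds, Hadamard surfaces are already asymptotically extremal (Theorem 4).

Finite length of trajectories on manifolds is due to Daniilidis, Deville, Durand-Cartagena and Rifford [5]. Ohta's bound [12] on Hadamard manifolds involves the volume of a neighborhood of the trajectory, and [9] treats spaces with a lower curvature bound. For quadratic functions on $\mathbb R^n$, Gupta, Balakrishnan and Ramdas [7] show that the worst ratio of length to distance has order $\min\{\sqrt n,\sqrt{\log\kappa}\}$, so their long trajectories need a growing dimension.

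The approximation of metric spaces alone is classical. Cassorla [3] approximates compact length spaces by surfaces, and Ferry and Okun [6] approximate closed simply connected manifolds by metrics on $S^3$. Lemma 3 adapts their ideas. What we add is the simultaneous approximation of a convex function, its Hessian bounds and its flow. To our knowledge, Theorems 1–3 and the lower bound in Theorem 4 are new. The upper bound in Theorem 4 follows quickly from classical energy estimates [2].

## 2 Invariant submanifolds and first results

We normalize $\min\phi=0$. The first lemma collects known facts; see [2, 5, 11, 13].

**Lemma 1** *Assume $(\mathbf H_1)$, with $\phi$ nonconstant. Let $c>0$ and $\Sigma=\{\phi=c\}$.*

*(a) The speed of a trajectory is nonincreasing. Neither $\Phi_t$, $t\ge0$, nor sliding along trajectories from a level set to a lower positive level increases lengths.*

*(b) Sublevel sets are compact. The map $(x,t)\mapsto\Phi_t(x)$ is a diffeomorphism from $\Sigma\times[0,\infty)$ onto $\{0<\phi\le c\}$, and sliding identifies $\{\phi>0\}$ with $\Sigma\times(0,\infty)$. If the minimizer is unique, $\Sigma$ is diffeomorphic to a sphere.*

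*(c) If $p$ is a minimizer and $\operatorname{Hess}\phi\ge\mu\ge0$, then for almost every $t$*

$$\frac{d}{dt}\rho(x(t),p)^2\le-2\phi(x(t))-\mu\,\rho(x(t),p)^2.\tag{2}$$

*With $D=\rho(x(0),p)$, we have $\rho(x(t),x(0))\le2D$, $\phi(x(t))\le D^2/(2t)$ and $|\dot x(t)|\le D/t$.*

*(d) Every trajectory has finite length.*

**Proof:** (a) We have

$$\frac d{dt}|D\Phi_tv|^2=-2\operatorname{Hess}\phi(D\Phi_tv,D\Phi_tv)\le0,\tag{3}$$

and this applies in particular to $v=\dot x(0)$. The differential of the sliding map is $D\Phi_t$ followed by the orthogonal projection onto the tangent space of the lower level.

(b) Convexity along minimizing geodesics from a minimizer forces $\phi$ to grow at least linearly outside a large ball, so sublevel sets are compact. By (a), a nonconstant trajectory followed backwards reaches every higher level in finite time. Followed forwards, it reaches every lower positive level, since it converges to a minimizer [11]. All crossings are transversal. If the minimizer is unique, the low levels are radial graphs in normal coordinates, because $\partial_r\phi\ge\phi/r>0$.

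(c) Inequality (2) follows from the first variation formula and convexity along a minimizing geodesic from $x(t)$ to $p$. It gives $\rho(x(t),p)\le D$ and

$$\int_0^\infty t|\dot x|^2dt=\int_0^\infty\phi(x(t))\,dt\le D^2/2.$$

The estimates follow because value and speed are nonincreasing.

(d) The same first variation argument shows that $t\mapsto\rho(x(t),x(T))$ is nonincreasing on $[0,T]$, for every $T$. By [5], a curve with this property in a compact subset of a complete Riemannian manifold has finite length. □

Convexity is usually lost on restriction to a submanifold. Our constructions rest on the following exception.

**Lemma 2** *If $\operatorname{grad}\phi$ is tangent to a submanifold $N$, then the gradient and the Hessian of $\phi|_N$ for the induced metric are the restrictions of those of $\phi$.*

**Proof:** The intrinsic gradient is the tangential part of $\operatorname{grad}\phi$. The intrinsic Hessian is $\operatorname{Hess}\phi(v,v)+\langle\mathrm{II}(v,v),\operatorname{grad}\phi\rangle$, and the second fundamental form $\mathrm{II}$ takes normal values. □

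Let $Z$ be a compact submanifold of the unit sphere $S^3\subset\mathbb R^4$, possibly $S^3$ itself. Let $f:Z\to\Sigma$ be smooth, and let $\lambda,\delta>0$. On $M\times\mathbb R^4$ consider

$$\hat\phi(x,z)=\phi(x)+\tfrac\lambda2|z|^2.$$

The map $z\mapsto(f(z),\delta z)$ embeds $Z$ in the level $c'=c+\lambda\delta^2/2$ of $\hat\phi$. Let $N^\circ$ be the union of the maximal trajectories through its image. By Lemma 1(b), this is a submanifold, closed in $\{\hat\phi>0\}$, and diffeomorphic to $Z\times(0,\infty)$ with second coordinate $\psi_0=\hat\phi|_{N^\circ}$. By Lemma 2, $\psi_0$ is convex, and the proof of Lemma 1(a) applies on $N^\circ$.

The projection $\pi:N^\circ\to M$ is 1-Lipschitz and sends trajectories to trajectories. It maps $\{\psi_0\le c'\}$ into $K=\{\phi\le c\}$, and on that set

$$0\le\psi_0-\phi\circ\pi\le\lambda\delta^2/2,\qquad 0\le|\operatorname{grad}\psi_0|-|\operatorname{grad}\phi|\circ\pi\le\lambda\delta.\tag{4}$$

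It remains to choose $f$ so that distances in $N^\circ$ are not too large. We use a theorem of Walsh [15]: *a continuous map from a compact connected piecewise linear manifold of dimension at least three to a compact connected polyhedron, surjective on fundamental groups, is homotopic to a surjection with connected fibers.*

**Lemma 3** *Let $\Sigma$ be a compact connected Riemannian manifold. There is a constant $C$ such that the following holds for all small $\varepsilon>0$. Let $V\subset\Sigma$ be finite, with every point of $\Sigma$ at distance less than $\varepsilon$ from $V$. Let $\mathcal A$ be a finite family of smooth paths with endpoints in $V$, containing a path between any two points of $V$. Then there are a compact orientable surface $Z$, a smooth map $f:Z\to\Sigma$ and points $\tilde v\in f^{-1}(v)$, $v\in V$, such that*

*(a) each path of $\mathcal A$ from $v$ to $v'$ is, up to a nondecreasing change of parameter, the image of a path from $\tilde v$ to $\tilde v'$;*

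*(b) every point of $Z$ is joined to some $\tilde v$ by a path whose image has length less than $C\varepsilon$.*

*If $\Sigma$ is simply connected, one can take $Z=S^3$ instead.*

**Proof:** Form a graph with vertex set $V$ and one edge for each path of $\mathcal A$. Subdivide each edge into at least three pieces of length less than $\varepsilon$. This gives a connected graph $\Gamma$ and a map $u:\Gamma\to\Sigma$. Parametrize the edges so that $u$ is smooth on each and constant near its ends.

*The surface.* Join each vertex outside $V$ to a vertex of $V$ by a new edge, mapped in the same way to a path of length less than $\varepsilon$. Replace the vertices by spheres with holes and the edges by cylinders, glued orientably. Let $f$ be constant on each sphere and follow $u$ along each cylinder. Both properties hold with $C=2$.

*The sphere.* Walsh's theorem gives a continuous surjection $m:S^3\to\Sigma$ with connected fibers. Since $m$ is a closed map, preimages of connected open sets are connected. Place the vertices of $\Gamma$ at distinct points $w\in S^3$ with $\rho(m(w),u(w))<\varepsilon$. Choose a smooth map $f_0$ with $\rho(f_0,m)<2\varepsilon$ that is constant, equal to $u(w)$, near each $w$.

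Add finitely many vertices, at which we set $u=f_0$, so that every point of $S^3$ is joined to a vertex by a path whose $f_0$-image has length less than $\varepsilon$. Join each vertex $w\notin V$ by a new edge to some $v\in V$ with $\rho(u(w),v)<\varepsilon$.

Both ends of any edge $ww'$ lie in the connected open set $m^{-1}(B(u(w),3\varepsilon))$. Realize the edge as a smooth embedded arc in this set. In dimension three, general position makes these arcs disjoint except at common endpoints, so now $\Gamma\subset S^3$. On each new edge, define $u$ as a smooth path of length less than $\varepsilon$ that agrees with $f_0$ near the ends. Then $\rho(u,f_0)<6\varepsilon$ on $\Gamma$, and $u=f_0$ near the vertices.

Fix an embedding of $\Sigma$ in a Euclidean space, and a smooth retraction $\Pi$ of a neighborhood onto $\Sigma$. Extend $u-f_0$ to a smooth vector-valued map $\xi$ on $S^3$ that vanishes near the vertices and satisfies $|\xi|=O(\varepsilon)$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put

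$$f=\Pi\Big(f_0+\zeta\big(\operatorname{dist}(\cdot,\Gamma)/a\big)\,\xi\Big).$$

For small $a>0$ this map is smooth. It equals $u$ on $\Gamma$, which gives (a).

Consider a point within distance $a$ of $\Gamma$. Along a shortest segment to $\Gamma$ the cutoff is monotone, so the image of the segment has length

$$O\big(\sup|\xi|+a\operatorname{Lip}f_0+a\operatorname{Lip}\xi\big).$$

This is $O(\varepsilon)$ for small $a$, with a constant depending only on $\Sigma$. From any other point, follow the chosen path towards a vertex until it first comes within distance $a$ of $\Gamma$. Up to that time $f=f_0$, so the image has length less than $\varepsilon$. Finally, every point of $\Gamma$ reaches $V$ through at most two edges. This proves (b). □

**Proposition 1** *Assume $(\mathbf H_1)$, and that $\operatorname{argmin}\phi$ lies in a submanifold of codimension at least two. Given $c,\lambda,\varepsilon>0$, one can choose a surface $Z$ and a map $f$ such that, for all small $\delta,\eta>0$, the set $A=\{\eta\le\psi_0\le c'\}\subset N^\circ$ satisfies*

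*(a) $\pi(A)$ is $\varepsilon$-dense in $K$;*

*(b) any $y,y'\in A$ are joined in $A$ by a path of length at most $\rho(\pi y,\pi y')+\varepsilon$.*

*If $\Sigma$ is simply connected, one can take $Z=S^3$ instead.*

**Proof:** It is enough to obtain errors $O(\varepsilon)$. The set $K^\circ=\{0<\phi\le c\}$ is dense in $K$. A minimizing geodesic between two of its points stays in $K$, and a small perturbation near $\operatorname{argmin}\phi$ puts it in $K^\circ$. In particular $K^\circ$ is connected, and hence so is $\Sigma$.

Choose $V\subset\Sigma$ as in Lemma 3. By Lemma 1(d), the trajectory of each $v\in V$ is divided into arcs of length less than $\varepsilon$ by finitely many *marked points*, the first being $v$. Join every two marked points, on the same or different trajectories, by a smooth path $\gamma$ in $K^\circ$ whose length exceeds their distance by less than $\varepsilon$. By Lemma 1(b),

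$$\gamma(s)=\Phi_{\tau(s)}(\alpha(s)),$$

where $\tau\ge0$ and $\alpha$ is a path in $\Sigma$ with endpoints in $V$. Apply Lemma 3 to these paths $\alpha$, and regard $Z$ as a submanifold of $S^3$.

Lift a marked point $\Phi_t(v)$ to $(\Phi_t(v),\delta e^{-\lambda t}\tilde v)\in N^\circ$. After reparametrization, each $\gamma$ lifts to the path $(\gamma,\delta e^{-\lambda\tau}\tilde\alpha)$ between the lifts of its endpoints. For small $\delta$, these finitely many lifts have length at most $\ell(\gamma)+\varepsilon$. They lie in $A$ once $\eta$ is below the minimum of $\phi$ on all the paths $\gamma$.

A point $\Phi_t(x)$ with $x\in\Sigma$ is within $\varepsilon$ of some $\Phi_t(v)$, and so within $2\varepsilon$ of a marked point. This gives (a).

Let $y\in A$ lie on the trajectory through $(f(z),\delta z)$. By Lemma 3(b) and compactness of $Z$, for small $\delta$ the latter point is joined to some $(v,\delta\tilde v)$ by a path of length less than $C\varepsilon$ in $\{\psi_0=c'\}$. Slide this path down to the level of $y$, which does not increase its length. Then follow the trajectory of $(v,\delta\tilde v)$ backwards to the preceding lifted marked point, adding a length at most $\varepsilon+\delta$. Thus every point of $A$ is joined in $A$ to a lifted marked point by a path of length $O(\varepsilon)$. Since $\pi$ is 1-Lipschitz, the lifts of the paths $\gamma$ now give (b). □

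## 3 Reduction of the dimension

The manifold $N^\circ$ is not complete, so we must modify it near its bottom. Note that an $\varepsilon$-copy of an $\varepsilon$-copy is a $3\varepsilon$-copy, and that errors $O(\varepsilon)$ are sufficient.

**Theorem 1** *Assume $(\mathbf H_1)$. For all $c,\varepsilon>0$, the system $(M,\phi)$ has a three-dimensional $\varepsilon$-copy on $\{\phi\le c\}$.*

**Proof:** First consider $M\times\mathbb R^2$ with the function $\phi(x)+\Lambda|z|^2/2$. On its sublevel set of height $c$ we have $|z|\le\sqrt{2c/\Lambda}$. The projection maps this set onto $K$ and commutes with the flows. At time $t$ it changes values by at most $ce^{-2\Lambda t}$ and speeds by at most $\sqrt{2c\Lambda}\,e^{-\Lambda t}$. For large $\Lambda$ the product is therefore an $\varepsilon$-copy. Replacing $M$ by it, we may apply Proposition 1, with a surface $Z$ and $\lambda=1$.

Take $\delta,\eta\le\varepsilon$, with $\eta$ so small that both $|\operatorname{grad}\phi|$ and the distance to $\operatorname{argmin}\phi$ are at most $\varepsilon$ on $\{\phi\le\eta\}$. Let $Y=\{\psi_0=\eta\}$, and let $r$ be the signed distance to $Y$, increasing with $\psi_0$. On a collar of $Y$ the metric is $dr^2+h_r$, and $\partial_r\psi_0\ge b$ for some $b>0$. Choose $d\le\varepsilon^2$ much smaller than the width of the collar. Set

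$$N=\{\psi_0\ge\eta\}\cup\big(Y\times(-\infty,0]\big).$$

On the second piece use the metric $dr^2+h_{\sigma(r)}$, where $\sigma$ is smooth and nondecreasing, equal to $r$ for $r\ge-2d$, and constant for $r\le-3d$. The first piece is closed in $M\times\mathbb R^4$ and the second ends in a product cylinder, so $N$ is complete.

Let $\vartheta$ be smooth, convex and nondecreasing, constant on $(-\infty,\eta-bd]$, and equal to the identity on $[\eta,\infty)$. Its minimum $\eta_*$ lies in $[0,\eta]$. Let $\chi$ be smooth and convex, zero on $[-3d,\infty)$, with $\chi(-4d)=c'$. Define

$$\psi=\begin{cases}\vartheta\circ\psi_0&\text{on the first piece and for }r\ge-2d,\\ \eta_*+\chi(r)&\text{for }r\le-d.\end{cases}$$

The two formulas agree on their overlap. The function $\psi$ is convex where the metric is the original one, constant where the metric is being modified, and a convex function of $r$ on the product cylinder. It is also proper. Hence $(N,\psi)$ is a system.

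The set $K'=\{\psi\le c'\}$ consists of $A$ and a subset of the slab $Y\times[-4d,0]$. Extend $\pi$ by $\pi(y,r)=\pi(y,0)$ for $r\le0$. Its Lipschitz constant is at most $1+O(d)$, and every point of the slab is within $4d$ of $A$. For small $d$, Proposition 1 gives condition (i) of Definition 1.

Until $y(\cdot)$ meets the slab, we have $\pi(y(t))=x(t)$ and (4) applies. When it first meets the slab, $y$ is within $d$ of a minimizer and $x\in\{\phi\le\eta\}$. By Lemma 1(c), they move afterwards by at most $2d$ and $2\varepsilon$ respectively. This gives (ii).

If $y(\cdot)$ enters the slab through $Y$, both values and both speeds are $O(\varepsilon)$ from then on, by (4) and monotonicity. If it starts in the slab, the same holds for $t\ge\varepsilon$, by Lemma 1(c) and $d\le\varepsilon^2$. This gives (iii). □

In [11], a change of metric makes Rosenbrock's function convex. The next theorem shows how much such a change can achieve: a single function on $\mathbb R^4$ imitates all the systems with given Hessian bounds.

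**Theorem 2** *Assume $(\mathbf H_1)$–$(\mathbf H_2)$ and $\dim M\ge3$. Fix $\lambda\in(\mu,L)$ and let $\psi(y)=\frac\lambda2(y_1^2+\dots+y_4^2)$. For all $c,\varepsilon>0$, there is a complete metric on $\mathbb R^4$ for which $(\mathbb R^4,\psi)$ satisfies $(\mathbf H_2)$ with the same $\mu,L$ and is an $\varepsilon$-copy of $(M,\phi)$ on $\{\phi\le c\}$.*

**Proof:** Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. By a *slow cutoff below $a$* we mean

$$s(r)=\zeta\big(2+k^{-1}\log(2r/a)\big),\qquad k\text{ large}.$$

It vanishes near $0$ and equals $1$ for $r\ge a/2$. Moreover $|rs'|+|r^2s''|=O(1/k)$.

*Step 1.* Use normal coordinates at the unique minimizer $p$. Let $g$ be the metric, $g_0$ the Euclidean one, and $Q$ the quadratic Taylor polynomial of $\phi$. Replace $g$ and $\phi$ by

$$g_0+\zeta(|x|/a)(g-g_0),\qquad Q+\zeta(|x|/a)(\phi-Q).$$

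Since $g-g_0=O(|x|^2)$ and $\phi-Q=O(|x|^3)$, the new Hessian is $D^2Q+O(a)$ on $\{|x|\le2a\}$. Next, on $\{|x|<a\}$, replace $Q$ by $sQ+(1-s)\lambda|x|^2/2$, with a slow cutoff below $a$. The Hessian becomes $sD^2Q+(1-s)\lambda I+O(1/k)$. So $(\mathbf H_2)$ is preserved for small $a$ and large $k$.

Old and new trajectories coincide until they reach $\{|x|\le2a\}$. After that, their values, speeds and distances to $p$ are $O(a)$. The new system is thus an $\varepsilon$-copy for small $a$. We may assume from now on that near $p$ the metric is Euclidean and $\phi=\lambda|x|^2/2$.

*Step 2.* The level $\Sigma$ is a sphere of dimension at least two, so Proposition 1 applies with $Z=S^3$. By Lemma 2, $\psi_0$ satisfies $(\mathbf H_2)$ on $N^\circ$. Use $z\in S^3$ and $r=\sqrt{2\psi_0/\lambda}$ as polar coordinates. They identify $(N^\circ,\psi_0)$ with $(\mathbb R^4\setminus\{0\},\psi)$.

Near $(p,0)$, the flow of $\hat\phi$ consists of Euclidean homotheties. Hence for small $r$ the metric of $N^\circ$ is a cone $dr^2+r^2h$, for some metric $h$ on $S^3$. We close the cone by varying its cross-section slowly, a standard device (see for instance [4]). Let $h_0$ be the round metric, let $r_1=\sqrt{2\eta/\lambda}$ with $\eta$ small, and let $s$ be a slow cutoff below $r_1$. For $r<r_1$ use

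$$\bar g=dr^2+r^2\big(s(r)h+(1-s(r))h_0\big).$$

This metric is Euclidean near the origin, so we obtain a smooth complete metric on $\mathbb R^4$. For $r<r_1$,

$$\operatorname{Hess}\psi=\lambda\bar g+\tfrac\lambda2r^3s'(r)(h-h_0),$$

whose eigenvalues are $\lambda+O(1/k)$. Thus $(\mathbf H_2)$ holds everywhere for large $k$.

*Step 3.* Let $K'=\{\psi\le c'\}$, and redefine $\pi=p$ on the ball $\{r<r_1\}$. The closure of this ball has diameter at most $2r_1$, and so has its image. Outside the ball $\pi$ does not increase lengths. Together with Proposition 1, this gives (i). Trajectories correspond exactly until they reach the ball, and (4) applies. Afterwards their values, speeds and distances to the minimizers are $O(r_1)$ on both sides. This gives (ii) and (iii) for small $\delta$ and $\eta$. □

Call *estimate* an inequality $P\ge0$, required for all choices of trajectories $x_1,\dots,x_k$, where $P$ is a continuous function of finitely many of the quantities

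$$\rho(x_i(s),x_j(t))\quad(0\le s,t\le\infty),\qquad \phi(x_i(t))-\min\phi,\quad|\dot x_i(t)|\quad(0<t<\infty).$$

The times are fixed, and $x_i(\infty)$ is the limit of $x_i$.

**Corollary 1** *An estimate valid for all three-dimensional systems is valid for all systems. For fixed $\mu,L$, an estimate valid for all four-dimensional systems satisfying $(\mathbf H_2)$ is valid for all systems satisfying $(\mathbf H_2)$.*

**Proof:** Take $K$ containing the starting points. In an $\varepsilon$-copy, choose $y_i(0)$ with $\rho(\pi y_i(0),x_i(0))\le\varepsilon$. The flow is 1-Lipschitz, and $\phi$ and $|\operatorname{grad}\phi|$ are uniformly continuous on $K$. So the arguments of $P$ for the $y_i$ converge to those for the $x_i$ as $\varepsilon\to0$. For the second assertion, if $\dim M<3$, first pass to $M\times\mathbb R^2$ with the function $\phi+\lambda|z|^2/2$. □

We now show that the dimensions cannot be lowered. We use van Kampen's theorem [8]: *under any continuous map from the complete graph $K_5$ to $S^2$, two edges without a common vertex have intersecting images.*

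**Theorem 3** *There are $\varepsilon>0$ and unit vectors $u_1,\dots,u_k\in\mathbb R^4$ with the following property. Suppose that a system $(N,\psi)$ with $\min\psi=0$ contains points $y_1,\dots,y_k$ such that, for all $i,j$,*

$$\begin{gathered}\big|\rho(y_i,y_j)-|u_i-u_j|\big|\le\varepsilon,\qquad|\psi(y_i)-\tfrac12|\le\varepsilon,\\ |\operatorname{grad}\psi(y_i)|\le2,\qquad\rho(y_i,\operatorname{argmin}\psi)\le2.\end{gathered}\tag{5}$$

*Then $\dim N\ge3$. If the minimizer is unique, then $\dim N\ge4$. Consequently, the dimensions three and four of the copies in Theorems 1 and 2, and those in Corollary 1, are optimal.*

**Proof:** Embed $K_5$ in $S^3$. Let $a\in(0,2]$ be the least Euclidean distance between two edges without a common vertex, and put $\varepsilon=a/200$. Subdivide the edges by points $u_i$, including the vertices, with consecutive points at distance at most $\varepsilon$.

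Join the corresponding consecutive points $y_i$ by minimizing geodesics. These have length at most $2\varepsilon$ and define a continuous map $K_5\to N$. On its image, convexity and (5) give

$$\tfrac12-5\varepsilon\le\psi\le\tfrac12+\varepsilon,\qquad\rho(\cdot,\operatorname{argmin}\psi)\le3.$$

Slide the image down to the level $Y=\{\psi=\frac12-5\varepsilon\}$. On the way, the distance to the minimizers stays at most $3$, so $|\operatorname{grad}\psi|\ge\psi/3\ge1/12$. Each point therefore travels at most $72\varepsilon$.

We obtain a continuous map $K_5\to Y$ in which each edge stays within $74\varepsilon$ of its own points $y_i$. Edges without a common vertex have images at distance at least $a-149\varepsilon>0$. If $\dim N\le2$, the image lies in a point or a circle. If $\dim N=3$ and the minimizer is unique, $Y$ is a two-sphere. Both cases contradict van Kampen's theorem.

Finally, put $y_i=x_i(1)$ in (5), and replace the distance to the minimizers by $\rho(x_i(1),x_i(\infty))$. Let $P$ be the maximum of the differences between the left and right sides. Then $P\ge0$ is an estimate valid for all systems of dimension at most two, and for all three-dimensional systems with a unique minimizer. It fails for $|x|^2/2$ on Euclidean $\mathbb R^4$, with $x_i(1)=u_i$. Multiplying the function by $\lambda\in(\mu,L)$ and rescaling time gives the same conclusion under $(\mathbf H_2)$. By the proof of Corollary 1, this also rules out arbitrarily accurate copies of lower dimension. □

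**Remark 1** *We claim no curvature bound for the copies. When $\dim M>4$, the Bishop–Gromov inequality shows that their Ricci curvatures cannot stay bounded from below as $\varepsilon\to0$.*

**Remark 2** *Corollary 1 concerns uniform estimates. Qualitative consequences of finite dimension, such as Lemma 1(d), remain true.*

## 4 Example: an Archimedean spiral

Many estimates involve only one trajectory and its initial distance to the minimizer. For these, surfaces are enough.

**Proposition 2** *Assume $(\mathbf H_1)$–$(\mathbf H_2)$. For every nonconstant trajectory $x(\cdot)$ and every $\varepsilon>0$, there is a two-dimensional system satisfying $(\mathbf H_2)$ with the same $\mu,L$, and a trajectory $y(\cdot)$ in it, with the following property. The initial distances to the minimizers differ by at most $\varepsilon$, and so do the values and the speeds at every time.*

**Proof:** Perform Step 1 of the proof of Theorem 2, which changes these quantities arbitrarily little, and put $c=\phi(x(0))$. Let $\gamma$ be a minimizing geodesic from $x(0)$ to $p$, stopped just before $p$, and write $\gamma=\Phi_\tau(\alpha)$. Take $Z=S^1$ and a smooth map $f$ that runs through $\alpha$ forwards and backwards, with $f(z_0)=x(0)$. Close $N^\circ$ as in Step 2, with a cap small enough to miss the lift of $\gamma$.

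Let $y(0)=(x(0),\delta z_0)$. Values and speeds are controlled as in Step 3. The lift of $\gamma$, followed by a radial segment, joins $y(0)$ to the origin with length at most $\rho(x(0),p)+O(\delta)$. Conversely, projecting shows that every path from $y(0)$ to the origin has length at least $\rho(x(0),p)-r_1$. □

For the length we can be explicit, and also impose nonpositive curvature. Recall that a Hadamard surface is complete, simply connected and nonpositively curved.

**Theorem 4** *(a) Assume $(\mathbf H_1)$ and $0<\mu\le\operatorname{Hess}\phi\le L<\infty$. Let $\kappa=L/\mu$ and let $p$ be the minimizer. Every trajectory satisfies*

$$\ell(x)\le\rho(x(0),p)\sqrt{\tfrac12\log(1+\kappa)+5}.$$

*(b) For every large $\kappa$, there is such a system on a Hadamard surface with a nonconstant trajectory satisfying*

$$\ell(x)\ge\rho(x(0),p)\left(\sqrt{\tfrac12\log\kappa}-O\Big(\frac{\log\log\kappa}{\sqrt{\log\kappa}}\Big)\right).$$

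**Proof:** (a) Let $D=\rho(x(0),p)$ and $W(t)=2(e^{\mu t}-1)/\mu\ge2t$. From (2) and $\phi(x(t))=\int_t^\infty|\dot x|^2$ we get

$$D^2\ge2\int_0^\infty e^{\mu t}\phi(x(t))\,dt=\int_0^\infty W|\dot x|^2dt.$$

By (3), $|\dot x(t)|\le e\,|\dot x(t+1/L)|$. Hence $\ell(x)\le\int_{1/L}^\infty w|\dot x|\,dt$, where $w=1+e$ on $[1/L,2/L]$ and $w=1$ afterwards. The Cauchy–Schwarz inequality gives $\ell(x)^2\le D^2\int_{1/L}^\infty w^2/W$, and

$$\int_{1/L}^\infty\frac{w^2}W\,dt\le-\tfrac12\log(1-e^{-1/\kappa})+\tfrac12(e^2+2e)\log2\le\tfrac12\log(1+\kappa)+5.$$

(b) Let $\Theta$ be large and $\beta=1+\Theta^{-2}$. We start from $(re^{\theta^2/2})^\beta$ in polar coordinates and extend it to a flat cone of large angle. Below, $C$ denotes absolute constants.

*The angular factor.* Put $\Theta'=\Theta+1/\Theta$ and $T=\Theta'+4\arctan(\beta\Theta')$. On $[0,T]$, the function

$$\alpha_0(\theta)=\min\{\arctan(\beta\theta),\,(T-\theta)/4\}$$

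has one corner, at $\Theta'$. Round it off inside $(\Theta,T)$ to get a smooth $\alpha$ with $0\le\alpha\le\alpha_0$ and $-\frac14\le\alpha'\le2$. The function $b(\theta)=\int_0^\theta\tan\alpha$ extends to a smooth even function of period $2T$. It equals $\beta\theta^2/2$ on $[0,\Theta]$, and

$$|b'|\le2\Theta,\qquad-\tfrac14(1+b'^2)\le b''\le2(1+b'^2),$$

$$0\le b\le\tfrac12\beta\Theta'^2+2\log(1+\beta^2\Theta'^2)\le\tfrac12\Theta^2+C\log\Theta.$$

*The radial factor.* Choose a smooth $q:\mathbb R\to[\Theta^{-2},1]$ with $|q'|\le q/4$, equal to $\Theta^{-2}$ on $[-\log\Theta,0]$ and to $1$ outside $[-10\log\Theta,10\log\Theta]$. Set

$$\chi(r)=\exp\int_0^{\log r}(1+q(s))\,ds.$$

Then $\chi(r)=r^\beta$ on $[1/\Theta,1]$. The ratio $\chi(r)/r^2$ is constant near $0$ and lies everywhere between $\Theta^{-10}$ and $\Theta^{10}$.

*The Hessian.* On the cone $dr^2+r^2d\theta^2$, $\theta\in\mathbb R/2T\mathbb Z$, let $\phi=\chi(r)e^{b(\theta)}$. In the orthonormal polar frame, with $q$ and $q'$ evaluated at $\log r$,

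$$\operatorname{Hess}\phi=\frac\phi{r^2}\begin{pmatrix}q^2+q+q'&qb'\\ qb'&1+q+b''+b'^2\end{pmatrix}.$$

The entries of the matrix are $O(\Theta^2)$. Its diagonal entries are at least $q^2+\frac34q$ and $\frac34(1+b'^2)$ respectively. Since

$$2|qb'v_1v_2|\le\tfrac43q^2v_1^2+\tfrac34b'^2v_2^2,$$

its eigenvalues are at least $q/3$. Therefore

$$\mu_0:=\Theta^{-C}\le\operatorname{Hess}\phi\le L_0:=\Theta^Ce^{\Theta^2/2}.$$

*The apex.* Near $r=0$, the function $\phi$ is homogeneous of degree two. There, replace it by $s\phi+(1-s)\mu_0r^2/2$, with a slow cutoff $s$. The Hessian stays between $\mu_0/2$ and $2L_0$. Now $\phi=\mu_0r^2/2$ for $r\le r_1$, where $r_1$ may be taken arbitrarily small.

Let $G$ be smooth and convex, with $G(r)=r$ for $r\ge r_1/2$ and $G'=\pi/T$ for $r\le r_1/4$. It vanishes at a point $r_*$ with $-Tr_1\le r_*\le0$. Use the metric $dr^2+G(r)^2d\theta^2$ for $r>r_*$. The total angle at $r_*$ is $2\pi$, so the metric extends smoothly over a pole $p$. Its curvature is $-G''/G\le0$, and we obtain a Hadamard surface.

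Continue $\phi$ radially for $r\le r_1$ by $\phi'=\mu_0G$. It is smooth, and there its Hessian is $\mu_0G'$ times the metric, with $\pi/T\le G'\le1$. Hence $p$ is the minimizer, and the global condition number is at most $\Theta^Ce^{\Theta^2/2}$.

*The trajectory.* For $1/\Theta\le r\le1$ and $0\le\theta\le\Theta$, equation (1) reads

$$\dot r=-\beta\phi/r,\qquad\dot\theta=-\beta\theta\phi/r^2.$$

Thus $\theta/r$ is constant. The trajectory starting at $(1,\Theta)$ follows the Archimedean spiral $r=\theta/\Theta$ down to $(1/\Theta,1)$, and

$$\ell(x)\ge\int_1^\Theta\frac\theta\Theta\,d\theta=\frac12\Big(\Theta-\frac1\Theta\Big).$$

For small $r_1$ we have $\rho(x(0),p)=1-r_*\le1+\Theta^{-2}$. It remains to choose $\Theta$ with $\Theta^Ce^{\Theta^2/2}=\kappa$, which gives $\Theta=\sqrt{2\log\kappa}-O(\log\log\kappa/\sqrt{\log\kappa})$. □

**Remark 3** *The two bounds on the ratio in Theorem 4 differ by $o(1)$. In the Euclidean plane the same ratio is bounded independently of $\kappa$ [10]. The surfaces constructed above are flat outside an arbitrarily small disc around the minimizer.*
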